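# Annealing by Averaging Moments at a Cost Independent of the Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

Annealed importance sampling (AIS) estimates a partition function by moving along a path of distributions. For exponential families, Grosse, Maddison and Salakhutdinov showed that the geometric path and the moment averages path have the same cost $J/2$ under a linear schedule, where $J$ is the symmetrized KL divergence between the endpoints. We show that better schedules break this tie by an exponential margin. In any family on $e^q$ states, moment averaging costs $O(q\log(1+J/q))$. If there are $m$ sufficient statistics with values in $\{0,\dots,B\}$, one explicit schedule costs $O(qm\log(2mB))$ for every pair of endpoints, however large their weights. We prove matching lower bounds over a wide range of parameters. For restricted Boltzmann machines with $n$ units per layer, moment averaging therefore always costs $O(n^3\log n)$, whereas the geometric path can cost $\Omega(4^n)$ under every schedule.

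## 1. Introduction

The number of steps AIS (Neal, 2001) needs depends on the path from the initial distribution to the target, and on the schedule along that path. For exponential families there are two natural paths. The geometric path $\gamma_{GA}$ is straight in the natural parameters, and the moment averages path $\gamma_{MA}$ is straight in the moments. Grosse et al. (2013) introduced the second, along with a spline approximation $\gamma_{MAS}$. Their main theorem states that under perfect transitions and a linear schedule,

$$\mathcal F(\gamma_{GA})=\mathcal F(\gamma_{MA})=\mathcal F(\gamma_{MAS})=J/2. \tag{1}$$

Here $\mathcal F$ is the cost functional recalled in Section 3.

The quantity $J$ grows without bound with the weights of the model. Grosse et al. found that for two univariate Gaussians of equal variance, rescheduling makes $\gamma_{MA}$ exponentially cheaper, and they suggested that other models might gain as well. To our knowledge, however, (1) has remained the best general upper bound for $\gamma_{MA}$ under any schedule.

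We show that the gain is general and determine its worst-case size. Theorem 1 sharpens (1), for all three paths and all regular exponential families, to a bound that is logarithmic in $J$. Our main result, Theorem 2, removes all dependence on the endpoints for moment averaging in finite families with integer statistics, and it bounds the estimation error after finitely many steps. Theorem 3 gives matching lower bounds. Theorem 4 shows that on restricted Boltzmann machines (RBMs), rescheduling the geometric path may improve (1) by only a constant factor, even when $J$ is exponentially large.

## 2. Estimating Partition Functions

Let $p_k=f_k/\mathcal Z_k$, for $k=0,\dots,K$, be positive distributions leading from $p_0=p_a$ to $p_K=p_b$. One run of AIS returns the weight

$$w=\mathcal Z_a\prod_{k=0}^{K-1}\frac{f_{k+1}(\mathbf x_k)}{f_k(\mathbf x_k)},$$

whose mean is $\mathcal Z_b$. The estimate $\hat{\mathcal Z}_b$ averages $M$ independent weights. Like Grosse et al. (2013), we assume *perfect transitions*, meaning that the $\mathbf x_k\sim p_k$ are independent. Patel et al. (2026) give asymptotics without this assumption.

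Schedules have been studied most closely on the geometric path. For Hamiltonians with values in $\{0\}\cup[1,\infty)$, the work of Štefankovič et al. (2009), Kolmogorov (2018), Harris et al. (2026) and Guo et al. (2026) leads to relative error $\varepsilon$ from $O(\varepsilon^{-2}\log Q\log \bar h)$ non-adaptive samples. Here $Q$ bounds the ratio of partition functions and $\bar h$ bounds the mean Hamiltonian, so the bound depends on the weights. We borrow from this literature the use of geometrically growing steps together with convexity.

Less is known about the moments path. Nielsen (2024) uses the identity behind (1) to bound the Fisher–Rao distance by $\sqrt J$. Sharon & Kuhnle (2026) compare the length of $\gamma_{MA}$ with that of the shortest path for categorical families, products of scale families, and families of bounded skewness and finite diameter. These classes do not include general Markov random fields. Chehab et al. (2023) analyze the geometric path and arithmetic mixtures; the latter generally leave the family.

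## 3. Analyzing AIS Schedules

The bias of the log weight is

$$\delta=\log \mathcal Z_b-\mathbb E[\log w]=\sum_k \mathrm D_{\mathrm{KL}}(p_k\|p_{k+1}).$$

Suppose the $p_k$ are taken at equal time intervals along a smooth curve $\boldsymbol\theta(t)$, $t\in[0,1]$. Theorem 1 of Grosse et al. (2013) states that, as $K\to\infty$,

$$K\delta\to\mathcal F=\frac12\int_0^1\dot{\boldsymbol\theta}^T\mathbf G_{\boldsymbol\theta}\dot{\boldsymbol\theta}\,dt,$$

where $\mathbf G$ is the Fisher information. We call the square root of the integrand the *speed*, and the integral of the speed the *length* $\ell$. The infimum of $\mathcal F$ over all schedules along a path $\gamma$ is $\mathcal F^*(\gamma)=\ell(\gamma)^2/2$ (Gelman & Meng, 1998).

At finite $K$, a single term of $\delta$ can be large because of a very rare event. The following standard Hellinger argument lets us use the smaller direction of each divergence.

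**Lemma 1.** *Let $\Delta=\sum_k\min\{\mathrm D_{\mathrm{KL}}(p_k\|p_{k+1}),\mathrm D_{\mathrm{KL}}(p_{k+1}\|p_k)\}$, so that $\Delta\le\delta$. For $0<\varepsilon\le1$,*
$$\Pr(|w/\mathcal Z_b-1|>\varepsilon)\le 6\Delta/\varepsilon^2 .$$

*Proof.* Put $W=w/\mathcal Z_b$. By independence,
$$\mathbb E\sqrt W=\prod_k\int\sqrt{p_kp_{k+1}}. \tag{2}$$
By Jensen's inequality, each factor is at least $e^{-\mathrm D_{\mathrm{KL}}/2}$, with the divergence taken in either direction. Hence $\mathbb E(\sqrt W-1)^2\le 2-2e^{-\Delta/2}\le\Delta$. If $|W-1|>\varepsilon$, then $|\sqrt W-1|>(\sqrt2-1)\varepsilon$. Markov's inequality finishes the proof. □

Logarithms are natural, and $\lesssim$, $\gtrsim$ hide absolute constants.

## 4. Scheduling Moment Averages

Consider a minimal exponential family
$$p(\mathbf x)=h(\mathbf x)\exp(\boldsymbol\eta^T\mathbf g(\mathbf x))/\mathcal Z(\boldsymbol\eta)$$
that is regular, meaning that its natural parameter space is open. Write $\mathbf s=\mathbb E[\mathbf g]$ for the moments and $H(p)=-\mathbb E_p[\log(p/h)]$ for the entropy. We use three standard facts (Wainwright & Jordan, 2008):

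- The map $\boldsymbol\eta\mapsto\mathbf s$ is a diffeomorphism onto the interior of the convex set of realizable moments.
- As a function of $\mathbf s$, $-H$ is the convex conjugate of $\log \mathcal Z$, and its gradient is $\boldsymbol\eta$.
- Each member of the family maximizes $H$ among all distributions with its moments.

Fix members $p_a\ne p_b$. For $\beta\in[0,1]$, $\gamma_{GA}(\beta)$ interpolates their natural parameters linearly, and $\gamma_{MA}(\beta)$ does the same for their moments. The spline $\gamma_{MAS}$ joins finitely many *knots* on $\gamma_{MA}$ by geometric segments. For two members of the family, let
$$J(p,p')=\mathrm D_{\mathrm{KL}}(p\|p')+\mathrm D_{\mathrm{KL}}(p'\|p)=(\boldsymbol\eta'-\boldsymbol\eta)^T(\mathbf s'-\mathbf s),$$
and put $J=J(p_a,p_b)$.

Define the potential $\varphi(\beta)=\log\mathcal Z(\boldsymbol\eta(\beta))$ on $\gamma_{GA}$, and $\varphi(\beta)=-H(\gamma_{MA}(\beta))$ on $\gamma_{MA}$. In both cases $\varphi''=\dot{\boldsymbol\eta}^T\dot{\mathbf s}$ is the squared speed, and

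$$J(\gamma(\alpha),\gamma(\beta))=(\beta-\alpha)\int_\alpha^\beta\varphi''. \tag{3}$$

In particular $J=\int_0^1\varphi''$, which gives (1). It also follows from (3) that if a straight segment of either kind from $p$ to $p'$ is cut into $k$ equal steps, the symmetrized divergences of the steps sum to $J(p,p')/k$.

When the state space $\mathcal X$ is finite, we scale $h$ so that $\min h=1$ and put
$$q=\log\sum_{\mathbf x}h(\mathbf x).$$
Then $0\le H\le q$ for every distribution on $\mathcal X$, and $q\ge\log 2$. In the usual case $h\equiv1$, we have $q=\log|\mathcal X|$.

### 4.1. The Variational Value

Besides $J$, our bounds involve the Jensen gap of the potential,

$$I=\frac{\varphi(0)+\varphi(1)}2-\varphi(\tfrac12)=\frac12\int_0^1\min(\beta,1-\beta)\,\varphi''(\beta)\,d\beta. \tag{4}$$

We write $I_{GA}$ and $I_{MA}$ for its two versions. The first is the Bhattacharyya distance $-\log\int\sqrt{p_ap_b}$. For the second, expanding the divergences shows that every $r$ in the family satisfies

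$$\tfrac12\mathrm D_{\mathrm{KL}}(p_a\|r)+\tfrac12\mathrm D_{\mathrm{KL}}(p_b\|r)=I_{MA}+\mathrm D_{\mathrm{KL}}(\gamma_{MA}(\tfrac12)\|r). \tag{5}$$

Thus $I_{MA}$ is the optimal value, at $\beta=\frac12$, of the variational problem by which Grosse et al. characterize moment averages.

The two gaps behave very differently. $I_{GA}$ is unbounded even on two states. $I_{MA}$ is a difference of entropies, so on a finite space $I_{MA}\le q$ for all endpoints.

### 4.2. Geometrically Spaced Knots

**Theorem 1.** *Let $\gamma$ be $\gamma_{GA}$ with $I=I_{GA}$, or $\gamma_{MA}$ or $\gamma_{MAS}$ with $I=I_{MA}$. Given $c>0$ and an integer $R\ge1$, place knots at*
$$\beta_j=1-\beta_{2R-j}=\frac{(1+c)^{j/R}-1}{2c},\qquad j=0,\dots,R,$$
*and take the same number of equal steps in each of the $2R$ segments. Then, for every $K$ divisible by $2R$,*
$$\frac{K\delta}2\le\mathcal F\le R\big((1+c)^{1/R}-1\big)\Big(\frac J{2c}+2I\Big). \tag{6}$$
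*Consequently, for $\gamma_{GA}$ and $\gamma_{MA}$,*
$$\mathcal F^*(\gamma)\le\inf_{c>0}\Big(\frac J{2c}+2I\Big)\log(1+c)\le\min\Big\{\frac J2,\;4I\log\Big(1+\frac J{4I}\Big)\Big\}. \tag{7}$$

*Proof.* Let $J_j$ be the symmetrized divergence between knots $j$ and $j+1$. Each segment is traversed in time $1/(2R)$, so (1) gives $\mathcal F=R\sum_jJ_j$. By the remark after (3), the symmetrized divergences of all $K$ steps sum to $(2R/K)\sum_jJ_j$. This sum is at least $\delta$, which proves the first inequality in (6).

Put $\rho=(1+c)^{1/R}$ and $u(\beta)=\frac1{2c}+\min(\beta,1-\beta)$. Since $u(\beta_j)=\rho^j/(2c)$ for $j\le R$, the width of each segment is $\rho-1$ times the minimum of $u$ on it. By (3) and (4),
$$\sum_jJ_j\le(\rho-1)\int_0^1u\,\varphi''=(\rho-1)\Big(\frac J{2c}+2I\Big).$$
This proves (6). For (7), let $R\to\infty$, and then either let $c\to0$ or take $c=J/(4I)$. □

Only upper bounds $\bar I\ge I$ and $\bar J\ge J$ are needed to place the knots. With $c=\bar J/(4\bar I)$ and $R=\lceil\log(1+c)\rceil$, the right side of (6) is at most $7\bar I\log(1+c)$. On a finite space we may take $\bar I=q$, which gives

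$$\mathcal F^*(\gamma_{MA})\le4q\log\Big(1+\frac{\bar J}{4q}\Big),\qquad \mathcal F(\gamma_{MAS})\le7q\log\Big(1+\frac{\bar J}{4q}\Big). \tag{8}$$

The spline requires moment matching at only logarithmically many knots. Their placement matters. With $S$ segments of equal width, as in the experiments of Grosse et al., every binned schedule costs at least $\frac12\sum_jJ_j=J/(2S)$.

### 4.3. A Schedule Independent of the Weights

Now let $\mathcal X$ be finite and let $\mathbf g$ take values in $\{0,\dots,B\}^m$. This covers all discrete Markov random fields, with $B=1$. Put
$$\lambda=2(mB)^m,\qquad T=4+m\log(mB).$$
Define $\psi:[0,2T]\to[0,1]$ by
$$\psi(t)=\begin{cases}(t/4)^4/\lambda,&0\le t\le4,\\ e^{t-4}/\lambda,&4\le t\le T,\\ 1-\psi(2T-t),&T\le t\le 2T.\end{cases}$$
This function is increasing and continuously differentiable, with $\psi(T)=\frac12$. It depends only on $m$ and $B$.

**Theorem 2.** *For every pair of endpoints in the family, the schedule $\beta_k=\psi(2Tk/K)$ along $\gamma_{MA}$ has cost*
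$$\mathcal F\le 12\,q\,\big(4+m\log(mB)\big).$$
*For every even $K\ge2T$ and every $0<\varepsilon\le1$, a single run satisfies*
$$\Pr(|w/\mathcal Z_b-1|>\varepsilon)\le\frac{600\,qT}{K\varepsilon^2}. \tag{9}$$
*The bound (9) also holds for a spline $\gamma_{MAS}$ with $K$ steps and $O(T+\log K)$ knots, whose positions do not depend on the endpoints.*

The logarithm in Theorem 1 counts the scales of $\beta$, near an endpoint, at which the distribution can change appreciably. The next lemma shows that scales below $1/\lambda$ contribute little, whatever the endpoints. Write
$$D_a(\beta)=\mathrm D_{\mathrm{KL}}(p_a\|\gamma_{MA}(\beta)),\qquad D_b(\beta)=\mathrm D_{\mathrm{KL}}(p_b\|\gamma_{MA}(1-\beta)).$$
Then $D_a(\beta)=\varphi(0)-\varphi(\beta)+\beta\varphi'(\beta)$, so $D_a'(\beta)=\beta\varphi''(\beta)$.

**Lemma 2.** *For $0\le\beta\le\frac12$, both $D_a(\beta)$ and $D_b(\beta)$ are at most $5q\sqrt{\lambda\beta}$.*

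Stability of maximum entropy distributions, uniformly over the moments, is due to Straszak & Vishnoi (2019). We derive the form we need from the classical proximity argument for linear systems (Hoffman, 1952; Cook et al., 1986). The constant $\lambda$ is exponentially large, but only its logarithm enters the cost.

*Proof.* By symmetry it suffices to treat $D_a$. Let $p=\gamma_{MA}(\beta)$ and $\mathbf d=\mathbf s(1)-\mathbf s(0)$. We first find a distribution close to $p$ with the moments of $p_a$.

Let $u=p_a-p\in\mathbb R^{\mathcal X}$. Let $\mathcal C$ be the cone of vectors each of whose nonzero coordinates has the sign of the corresponding coordinate of $u$. The pointed polyhedron
$$P=\Big\{v\in\mathcal C:\ \sum_{\mathbf x}v_{\mathbf x}=0,\ \ \sum_{\mathbf x}v_{\mathbf x}\mathbf g(\mathbf x)=-\beta\mathbf d\Big\}$$
contains $u$. Hence $u=v+v'$, where $v$ is a convex combination of vertices of $P$ and $v'\in\mathcal C$. The vector $r=p+v$ lies coordinatewise between $p$ and $p_a$. It is therefore a distribution, and its moments are $\mathbf s(0)$.

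A vertex $z$ of $P$ is supported on states whose statistics are affinely independent. By minimality, we can extend these to $m+1$ such states $\mathbf x_0,\dots,\mathbf x_m$. Then
$$\sum_{i=1}^mz_{\mathbf x_i}\big(\mathbf g(\mathbf x_i)-\mathbf g(\mathbf x_0)\big)=-\beta\mathbf d.$$
The matrix of this system is integral and nonsingular. Its entries, and those of $\mathbf d$, have absolute value at most $B$. Cramer's rule and Hadamard's inequality give $|z_{\mathbf x_i}|\le\beta(B\sqrt m)^m$ for $i\ge1$. Since the entries of $z$ sum to zero,
$$\tfrac12\|z\|_1\le m\beta(B\sqrt m)^m\le\lambda\beta.$$
So the total variation distance $\nu$ between $p$ and $r$ is at most $\lambda\beta$.

Write $p=(1-\nu)\mu+\nu p'$ and $r=(1-\nu)\mu+\nu r'$ for distributions $\mu,p',r'$. The entropy of such a mixture exceeds the weighted average of its components' entropies by an amount between $0$ and the binary entropy of $\nu$. The latter is at most $2\sqrt\nu\log2$. Since $H(p_a)\ge H(r)$,
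$$\varphi(0)-\varphi(\beta)\le H(p)-H(r)\le\nu q+2\sqrt\nu\log 2\le3q\sqrt{\lambda\beta}.$$
Finally, convexity gives $\varphi'(\beta)\le(\varphi(1)-\varphi(\beta))/(1-\beta)\le2q$, so $\beta\varphi'(\beta)\le 2q\sqrt{\lambda\beta}$. □

*Proof of Theorem 2.* Rescaling time gives $\mathcal F=TE$, where
$$E=\int_0^{2T}\psi'(t)^2\varphi''(\psi(t))\,dt.$$
Let $D(t)=D_a(\psi(t))$. On $(0,T]$ we have $\psi'/\psi=\max(4/t,1)$, so the integrand equals $\max(4/t,1)\,D'(t)$. Lemma 2 gives $D(t)\le5qt^2/16$ for $t\le4$. Integrating by parts,
$$\int_0^T\max(4/t,1)\,D'(t)\,dt=D(T)+\int_0^4\frac{4D(t)}{t^2}\,dt\le D_a(\tfrac12)+5q.$$
The second half of the path is symmetric, and $D_a(\frac12)+D_b(\frac12)=2I_{MA}\le2q$ by (5). Hence $E\le12q$, which proves the first claim.

Now let $\tau=2T/K\le1$ be the time step. Call $[t,t+l]\subseteq[0,T]$ a *block* if it consists of $k=l/\tau$ consecutive steps and $l\le\min(t,1)$. The derivative of $\log\psi'$ at time $s$ is at most $\max(3/s,1)$, which is nonincreasing in $s$. So over a block, $\log\psi'$ grows by at most $\int_l^{2l}3\,ds/s=\log8$.

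Suppose a block is crossed in $k$ equal steps along a straight segment of either kind. By (3), the symmetrized divergences of these steps sum to
$$\frac1k\Big(\int_t^{t+l}\psi'\Big)\Big(\int_t^{t+l}\psi'\,\varphi''(\psi)\Big)\le8\tau\int_t^{t+l}\psi'^2\varphi''(\psi).$$
Their contribution to the quantity $\Delta$ of Lemma 1 is at most half of this.

Partition $[\tau,T]$ into blocks, and reflect the partition to the second half of the path. The first and last steps contribute at most $D_a(\psi(\tau))$ and $D_b(\psi(\tau))$ to $\Delta$. Therefore
$$\Delta\le4\tau E+\tfrac{10}{16}q\tau^2\le49q\tau=98\,qT/K,$$
and Lemma 1 gives (9).

Blocks of one step yield the stated schedule along $\gamma_{MA}$. For the spline, take each block as long as possible and put knots at the ends of the blocks. The block lengths double until they exceed $\frac12$, and only the last can then be shorter, so there are $O(T+\log K)$ knots. □

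### 4.4. Matching Lower Bounds

Neither logarithm can be removed in general. In particular, a path can have a number of active scales proportional to $m$ even when all statistics are binary.

**Theorem 3.** *There is an absolute constant $C$ such that the following holds. Let $m\ge3$ and $B\ge1$ be integers, let $q>0$ and $\bar J\in(0,\infty]$, and put*
$$L=\min\{\log(\bar J/q),\ m\log(B+1)\}.$$
*Suppose that $L\ge C$, that $C\log L\le q\le(B+1)^{m/8}$, and that either $q\ge L$ or $B\ge m^2$. Then some family with $h\equiv1$, at most $e^q$ states and at most $m$ statistics in $\{0,\dots,B\}$ contains endpoints with $p_a$ uniform, $J\le\bar J$ and*
$$\mathcal F^*(\gamma_{MA})\ge qL/C.$$

[See appendix for proof.]

When $B\ge m$, (8) and Theorem 2 give $\mathcal F^*(\gamma_{MA})\lesssim qL$. So for $B\ge m$, throughout the range of Theorem 3, the worst-case cost of moment averaging is
$$\Theta\big(q\,\min\{\log(\bar J/q),\ m\log B\}\big).$$
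For smaller $B$, the upper and lower bounds differ by a factor $O(\log m)$.

## 5. Applications

### 5.1. Annealing Between Distant Smooth Distributions

Take $p_a=\mathcal N(0,1)$ and $p_b=\mathcal N(d,1)$ in the family of univariate Gaussians. The variance along $\gamma_{MA}$ is $v=1+d^2\beta(1-\beta)$, so $I=I_{MA}=\frac12\log(1+d^2/4)$, while $J=d^2$. The squared speed is at least $\dot v^2/(2v^2)$, which gives $\ell\ge2\sqrt2\,I$. Hence, as $d\to\infty$,
$$\mathcal F^*(\gamma_{MA})\ge4I^2=(2+o(1))\,I\log(J/I).$$
Taking $c=(J/I)\log(J/I)$ in (7) gives the same expression as an upper bound. So the infimum in (7) has the best possible leading constant.

The $O(\log^2 d)$ cost of this example is due to Grosse et al. (2013). Theorem 1 extends it to all smooth endpoints in any dimension, including multimodal ones.

**Corollary 1.** *Suppose a regular family on $\mathbb R^n$ contains all isotropic Gaussians. Let $p_a\propto e^{-U_a}$ and $p_b\propto e^{-U_b}$ be members whose potentials have $\Lambda$-Lipschitz gradients. Put $\kappa=\Lambda\,\mathbb E\|X-Y\|^2/(2n)$, for independent $X\sim p_a$ and $Y\sim p_b$. Then*
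$$\mathcal F^*(\gamma_{MA})\le n(1+\log\kappa)\log\kappa .$$

*Proof.* Under either endpoint, integration by parts gives $\mathbb E[\nabla U]=0$, $\mathbb E[\mathbf x^T\nabla U]=n$ and $\mathbb E\|\nabla U\|^2\le\Lambda n$. By smoothness,
$$\mathbb E[U_b(X)-U_b(Y)]\le\mathbb E\big[\nabla U_b(Y)^T(X-Y)+\tfrac\Lambda2\|X-Y\|^2\big]=n(\kappa-1).$$
Adding the symmetric inequality gives $J\le2n(\kappa-1)$. In particular, $\kappa>1$.

Stam's (1959) inequality says that the differential entropy is at least $\frac n2\log(2\pi en/\mathbb E\|\nabla U\|^2)$. For both endpoints it is therefore at least $\frac n2\log(2\pi e/\Lambda)$. The covariance of the equal mixture of $p_a$ and $p_b$ has trace at most $\frac12\mathbb E\|X-Y\|^2=n\kappa/\Lambda$. Apply (5), taking $r$ to be the Gaussian with the mean of this mixture and variance $\kappa/\Lambda$ in each coordinate. This gives $I_{MA}\le\frac n2\log\kappa$. Now take $c=\kappa-1$ in (7). □

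By comparison, the cost (1) equals $n(\kappa-1)$ for two Gaussians that both have variance $1/\Lambda$ in every direction.

### 5.2. Partition Functions of RBMs

An RBM on $\mathbf v,\mathbf h\in\{0,1\}^n$ has statistics $v_i$, $h_j$ and $v_ih_j$. Thus $q=2n\log2$, $m=n^2+2n$ and $B=1$. Theorem 2 gives cost $O(n^3\log n)$ between any two RBMs.

For moderate weights, (8) is stronger, since $J\le\|\boldsymbol\eta(1)-\boldsymbol\eta(0)\|_1$. If the weights and biases are polynomial in $n$, a spline with $O(\log n)$ knots costs $O(n\log n)$.

The geometric path admits no comparable bound in terms of $n$ and $\log J$, even from a product distribution.

**Theorem 4.** *Let $n\ge2$, and consider pairs of RBMs with $J\le4^{n+1}$.*

*(a) For some such pair, in which $p_a$ has only visible biases, $\mathcal F^*(\gamma_{GA})\ge4^n/560$. For this pair, every schedule of $K$ steps along $\gamma_{GA}$, averaged over $M$ runs, satisfies*
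$$\Pr\big(\hat{\mathcal Z}_b\ge\mathcal Z_b/2\big)\le\sqrt{2M}\,\exp\Big(-\frac{4^n}{2240\,K}\Big).$$

*(b) Every such pair has $\mathcal F^*(\gamma_{MA})\le8n^2$, and some such pair has $\mathcal F^*(\gamma_{MA})=\Omega(n^2)$.*

[See appendix for proof.]

On this class, the worst-case cost is therefore $\Theta(4^n)$ for geometric averages and $\Theta(n^2)$ for moment averages. The weights in (a) are integers with $O(n)$ bits. By (1), any example with exponential cost must have exponentially large weights.

## 6. Conclusion

The geometric and moments paths tie under a linear schedule, but their worst-case costs under good schedules are exponentially far apart. The potential along the moments path is a negative entropy, which is bounded and uniformly continuous on a finite model. The log partition function, which plays the same role along the geometric path, is unbounded.

Like the theorem they improve, our results assume perfect transitions and exactly matched moments, so they count annealing steps and do not bound running time. We do not claim that moment averaging is the best of all paths. For binary models, for instance, clamping one unit at a time (Jerrum et al., 1986) also gives a sample bound independent of the weights. Two gaps remain: a factor $\log m$ for small $B$, and the range between $n^2$ and $n^3\log n$ for RBMs with unrestricted weights.

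## Appendix

### Proof of Theorem 3 from Section 4.4

In both constructions, an integer $y$ of exponentially large range is a linear combination of small statistics. We arrange that the moments path must pass through all scales of $y$. The constant $C$ is taken sufficiently large throughout.

#### The case $q\ge L$

We use a sum of truncated geometric variables, as Guo et al. (2026) do in their oracle lower bound. We encode it by modular addition.

Let
$$d=\lfloor(m-1)/2\rfloor,\qquad N=\lfloor e^{L/8}\rfloor,\qquad r=\lfloor q/(2\log N)\rfloor,\qquad Q=rN.$$
Then $d\ge m/4$, $1\le r\le q$, and $Q\le(B+1)^{m/4}\le(B+1)^d$. A state is
$$(x,y_1,\dots,y_r)\in\{0,\dots,Q-1\}\times\{0,\dots,N-1\}^r.$$
There are $rN^{r+1}\le N^{2r}\le e^q$ states.

Put $y=\sum_iy_i<Q$, and write $x+y=z+Qo$ with $0\le z<Q$ and $o\in\{0,1\}$. The statistics are the $d$ digits of $x$ in base $B+1$, the $d$ digits of $z$, and the carry $o$. We discard any that are affinely redundant.

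Since $y=z-x+Qo$, the family contains $\pi_\theta\propto e^{-\theta y}$. Take $p_a=\pi_0$ and $p_b=\pi_1$. Then
$$J=\mathbb E_{\pi_0}[y]-\mathbb E_{\pi_1}[y]\le Q\le qe^L\le\bar J.$$

Under $\pi_\theta$, the variable $x$ is uniform and independent of $y$. Hence $z$ is also uniform, and $\mathbb E[o]=\mathbb E[y]/Q$. Only the moment of $o$ varies with $\theta$, and it does so monotonically. So $\gamma_{MA}$ traces exactly the curve $(\pi_\theta)_{0\le\theta\le1}$.

The $y_i$ are independent, so the squared speed in $\theta$ is
$$r\operatorname{var}(y_1)=\frac r{\theta^2}\big[\omega(\theta/2)-\omega(N\theta/2)\big],\qquad\omega(u)=\Big(\frac u{\sinh u}\Big)^2.$$
The function $\omega$ is decreasing, and $\omega(\frac12)-\omega(2)>\frac12$. Integrating the speed over $4/N\le\theta\le1$ gives
$$\ell^2\ge\tfrac r2\log^2(N/4)\gtrsim qL.$$

#### The case $q<L$ and $B\ge m^2$

*The family.* Here $B$ is large, because $C\le L\le\sqrt B\log(B+1)$. Put
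$$k=\min\{\lfloor\tfrac14\log_2B\rfloor,\lfloor L/2\rfloor\},\qquad d=\min\{m,\lfloor L/k\rfloor\},$$
$$G=2^k,\qquad n=dk,\qquad a=\frac q{2L}.$$
Then $d\ge2$, $L\lesssim n\le L$, $5dG\le B$ and $1/L\le a\le\frac12$.

A state has two components.

- The first is one of $\lceil e^{aj}\rceil$ copies of a level $j\in\{0,\dots,n-1\}$. Put $y=2^j$, and let $\mathbf g'\in[0,G/2]^d$ be its vector of base-$G$ digits, indexed from $0$. This vector has exactly one nonzero entry.
- The second is a pair $(\sigma,i)\in\{\pm1\}\times\{0,\dots,d-2\}$. Put $\mathbf g''=2d\sigma(G\mathbf e_i-\mathbf e_{i+1})$.

The statistic is $\mathbf g=\mathbf g'+\mathbf g''$. A translation, which does not change the family, puts it in $\{0,\dots,B\}^d$. The number of states is at most $4L^2e^{q/2}\le e^q$. The two components are independent under every member of the family.

Reparameterize by $\zeta_i=G\eta_i-\eta_{i+1}$ and $\theta=-\eta_{d-1}G^{1-d}$. Solving for $\eta_i$ gives $|\eta_i+\theta G^i|\le2\|\boldsymbol\zeta\|_\infty/G$, and hence
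$$|\boldsymbol\eta^T\mathbf g'+\theta y|\le\|\boldsymbol\zeta\|_\infty. \tag{10}$$
Both endpoints have $\boldsymbol\zeta=0$, with $\theta=0$ for $p_a$ and $\theta=1$ for $p_b$. Then $J\le2^n\le\bar J$.

*The path keeps $\boldsymbol\zeta$ small.* At both endpoints $\mathbb E[\mathbf g'']=0$. So along $\gamma_{MA}$, both $\mathbb E[\mathbf g]$ and $\mathbb E[\mathbf g']$ lie in $[0,G/2]^d$, and $\|\mathbb E[\mathbf g'']\|_\infty\le G/2$. On the other hand,
$$\mathbb E[\mathbf g'']=2d\sum_it_i(G\mathbf e_i-\mathbf e_{i+1}),\qquad t_i=\frac{\sinh(2d\zeta_i)}{\sum_l\cosh(2d\zeta_l)}.$$
At an index $i$ maximizing $|\zeta_i|$, this vector has absolute value at least
$$2d(G-1)|t_i|\ge G\tanh(2d\|\boldsymbol\zeta\|_\infty).$$
Thus $\|\boldsymbol\zeta\|_\infty\le1$. By (10), at every point of the path the law of $j$ is within constant factors of $\pi(j)\propto\exp(aj-\theta2^j)$, for some real $\theta$.

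*The length.* Let $j_*$ be the largest level with $\theta2^{j_*}\le1$, or $0$ if there is none. For $i\ge1$, whenever the levels exist,
$$\frac{\pi(j_*-i)}{\pi(j_*)}\le e^{1-ai},\qquad\frac{\pi(j_*+i)}{\pi(j_*)}\le e^{i-(2^i-1)/2}.$$
Summing these bounds gives $\pi(j_*)\gtrsim a$ and $\mathbb E[y^2]\lesssim\pi(j_*)4^{j_*}$. Also $\mathbb E[y]\gtrsim\pi(j_*)2^{j_*}$. Hence $\mathbb E[y]^2\gtrsim a\,\mathbb E[y^2]$ along the whole path. By the Cramér–Rao inequality, the speed is at least
$$\frac{|\frac d{d\beta}\mathbb E[y]|}{\sqrt{\operatorname{var}(y)}}\gtrsim\sqrt a\,\Big|\frac d{d\beta}\log\mathbb E[y]\Big|.$$
The same estimates give $\mathbb E[y]\gtrsim a2^n$ at $p_a$ and $\mathbb E[y]\lesssim1$ at $p_b$. Therefore
$$\ell\gtrsim\sqrt a\,\big(n\log2-\log L-O(1)\big)\gtrsim\sqrt a\,L,$$
and $\ell^2\gtrsim qL$. □

### Proof of Theorem 4 from Section 5.2

On binary values $|v_i-h_j|=v_i+h_j-2v_ih_j$, so such terms may appear in the energy of an RBM.

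#### Geometric averages

We encode in binary a Gaussian whose mean travels an exponentially long distance. Let $N=2^n$ and
$$x=\sum_{i=1}^n2^{i-1}v_i,\qquad y=\sum_{i=1}^n2^{i-1}h_i,\qquad\rho=\sum_{i=1}^n2^{i-1}|v_i-h_i|.$$
Take $f_a=e^{Nx}$ and $f_b=e^{-xy-2N\rho}$. The function $U=\log(f_a/f_b)$ takes values in $[0,4N^2]$, so $J\le4^{n+1}$. Along $\gamma_{GA}$ we have $\varphi''=\operatorname{var}(U)$.

Fix $\beta\in[\frac12,1]$ and put $\mu=N(1-\beta)/(2\beta)\in[0,N/2]$. Since $|x-y|\le\rho$, we have $xy\ge x^2-N\rho$. Thus
$$e^{-\beta\mu^2}f_a^{1-\beta}f_b^\beta\le\exp\big(-\beta(x-\mu)^2-\beta N\rho\big),$$
with equality when $\mathbf h=\mathbf v$. The pair $(x,\rho)$ determines the state, so the right side sums to at most $(1+\sqrt{2\pi})/(1-e^{-2})<5$.

Consider the two states with $\mathbf h=\mathbf v$ and $x\in\{\lfloor\mu\rfloor,\lfloor\mu\rfloor+1\}$. The product of their probabilities is at least $1/(25e)>1/70$, and their values of $U$ differ by at least $N$. Hence $\varphi''\ge N^2/70$ on $[\frac12,1]$, which gives $\mathcal F^*(\gamma_{GA})\ge N^2/560$.

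Now take any schedule, and let $l_k$ be the length of $[\beta_k,\beta_{k+1}]\cap[\frac12,1]$. Applying (4) to a single step,
$$-\log\sum_{\mathbf v,\mathbf h}\sqrt{p_kp_{k+1}}=\frac12\int_{\beta_k}^{\beta_{k+1}}\min(\beta-\beta_k,\beta_{k+1}-\beta)\,\varphi''\,d\beta\ge\frac{N^2l_k^2}{560}.$$
Since $\sum_kl_k=\frac12$, we have $\sum_kl_k^2\ge1/(4K)$. By (2), $\mathbb E\sqrt W\le\exp(-N^2/(2240K))$. The square root is subadditive, so $\mathbb E\sqrt{\hat{\mathcal Z}_b/\mathcal Z_b}\le\sqrt M\,\mathbb E\sqrt W$. Markov's inequality now gives (a).

#### Moment averages

By (8), every pair with $J\le4^{n+1}$ has
$$\mathcal F^*(\gamma_{MA})\le(8n\log2)\log 4^n\le8n^2.$$

For the lower bound we may assume $n$ is large. We construct $\Omega(n)$ well separated distributions that are close to RBMs and have collinear moments.

Let $d=\lfloor(n-2)/3\rfloor$ and $Q=2^d$. Use the visible units for the bits of three integers $x,y,z\in[0,Q)$, two further bits $o_1,o_2$, and at most two spare bits. Put $o=o_1+o_2$ and
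$$\xi=x+y+z-Qo-Q/2.$$
Let $r_\sigma$ be the distribution on the event $\mathcal E=\{\mathbf h=\mathbf v,\ |\xi|<Q/2\}$ with weights $2^{-|o_1-o_2|}e^{-\xi^2/(2\sigma^2)}$.

*Collinear moments.* The factor $2^{-|o_1-o_2|}$ gives each value of $o\in\{0,1,2\}$ total weight one. Given $\xi$, $x$ and $y$, there is at most one choice of $(z,o)$, and exactly one if $|\xi|<Q/2$. So under $r_\sigma$, the variable $\xi$ is a symmetric truncated discrete Gaussian. Given $\xi$, the triple $(x,y,z)$ is uniform subject to the value of its sum modulo $Q$. In particular, any two of $x,y,z$ are jointly uniform and independent of $\xi$. The spare bits are uniform and independent of the other visible units.

Since $Qo=x+y+z-Q/2-\xi$, it follows that $\mathbb E[o]$ does not depend on $\sigma$. Nor does $\mathbb E[o\,v_i]$, for any bit $v_i$ other than $o_1,o_2$. The bits $o_1$ and $o_2$ are exchangeable, so the only first or second moment of $\mathbf v$ that depends on $\sigma$ is
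$$\mathbb E[o_1o_2]=\tfrac12\mathbb E[o^2-o]=\text{const}+\frac{\mathbb E[\xi^2]}{2Q^2}.$$
As $\mathbf h=\mathbf v$, the RBM moments of $r_\sigma$ lie on a line, on which $\mathbb E[\xi^2]\in[0,Q^2]$ is an affine coordinate.

*Separated scales.* Let $A$ be a large absolute constant, and let $k$ be maximal subject to $A^{k+2}\le Q$. Then $k\gtrsim n$. For $j=0,\dots,k+1$, put $\sigma_j=A^j$ and $r_j=r_{\sigma_j}$. For $A$ large enough, the following hold.

1. Consecutive $r_j$ have total variation distance greater than $\frac12$. Indeed, the event $|\xi|\le\sqrt A\,\sigma_j$ has probability $1-O(1/A)$ under $r_j$ and $O(1/\sqrt A)$ under $r_{j+1}$.
2. The moment $\mathbb E_{r_j}[\xi^2]$ is within absolute constant factors of $\sigma_j^2$, so it increases by at least $1$ from each $j$ to the next.
3. Some RBM $\tilde p_j$ satisfies $\mathrm D_{\mathrm{KL}}(r_j\|\tilde p_j)<\frac1{50}$.

For the third claim, evaluate $\xi$ and $o_2$ on the hidden layer as well, and take
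$$\tilde p_j\propto\exp\Big(-\frac{\xi(\mathbf v)\,\xi(\mathbf h)}{2\sigma_j^2}-|o_1(\mathbf v)-o_2(\mathbf h)|\log2-\Gamma\|\mathbf v-\mathbf h\|_1\Big).$$
Then $r_j$ is $\tilde p_j$ conditioned on $\mathcal E$, so the divergence equals $-\log\tilde p_j(\mathcal E)$. As $\Gamma\to\infty$, the probability that $\mathbf h=\mathbf v$ tends to one. Given this event, the count above bounds the probability of $|\xi|\ge Q/2$ by the tail of a discrete Gaussian beyond $A\sigma_j/2$, which is small.

*Passing to RBMs.* Mix every $r_j$ with the same tiny amount of the uniform distribution. The strict inequalities in claims 1 and 3 persist. The moments remain collinear, with the same relative positions, and they now lie in the interior of the realizable set.

Let $p_j^*$ be the RBM with the moments of this perturbed $r_j$. It minimizes $\mathrm D_{\mathrm{KL}}(r_j\|\cdot)$ over the family, so by Pinsker's inequality it is within total variation distance $\frac1{10}$ of $r_j$. Consecutive $p_j^*$ are therefore at least $\frac3{10}$ apart.

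Take $p_a=p_1^*$ and $p_b=p_k^*$. The moments path visits $p_1^*,\dots,p_k^*$ in order. By Cauchy–Schwarz its speed is at least $\|\dot p\|_1$, so $\ell\ge\frac35(k-1)\gtrsim n$.

It remains to bound $J$. Parameterize the longer moments path from $p_0^*$ to $p_{k+1}^*$ by $[0,1]$. By claim 2, $p_a$ and $p_b$ lie at least $Q^{-2}$ from its ends. The potential is convex with values in $[-q,0]$, so $|\varphi'|\le qQ^2$ at both points. By (3), $J\le2qQ^2\le4^{n+1}$. □
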